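\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}

\title{A Short Proof for the Capacity-Equivocation Region\\
of the Gaussian MIMO Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\bSig}{\bm{\Sigma}}
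\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Ekrem and Ulukus determined the capacity-equivocation region of the
Gaussian multiple-input multiple-output (MIMO) wiretap channel with a
common message. We give a short proof of their theorem, for arbitrary
channel gains, positive definite noise covariances, and any input
covariance constraint. Like them, we start from the single-letter
region of Csisz\'ar and K\"orner. For a given input, we place two
auxiliary Gaussian receivers between the legitimate user and the
eavesdropper, and choose them to minimize an upper bound on the
equivocation. A Lagrange multiplier of this minimization yields a
Gaussian input that is at least as good in all the rate constraints at
once. Apart from the multiplier rule, the argument needs only linear
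estimation and the relation between mutual information and minimum
mean-square error (MMSE). It has no case analysis and no passage
through aligned channels.
\end{abstract}

\section{Introduction}

In the Gaussian MIMO wiretap channel, a multi-antenna transmitter is
heard by two receivers, the legitimate user and the eavesdropper. Both
must decode a common message of rate $R_0$. The legitimate user must
also decode a private message of rate $R_1$, about which the
eavesdropper should retain an equivocation of rate $R_e$. Csisz\'ar and
K\"orner~\cite{CK} described the achievable triples $(R_0,R_1,R_e)$ in
terms of an input $\bX$ and two auxiliary random variables $U,V$. Ekrem
and Ulukus~\cite{EU} proved that, under a covariance constraint, it is
enough to take $V=\bX$ and $(U,\bX)$ jointly Gaussian.

This paper gives a simpler proof of that theorem in its full
generality. We fix an arbitrary pair $(U,\bX)$ and construct a Gaussian
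pair that replaces it. To do so, we move from the legitimate user down
to a weaker receiver, then up to a receiver stronger than both this one
and the eavesdropper, and finally down to the eavesdropper. Each step
compares two receivers of which one is a degraded version of the other,
so each is easy to bound. We optimize the resulting bound over the two
intermediate receivers. The constraints of this problem are linear, and
one of its Lagrange multipliers turns out to be the MMSE matrix of the
Gaussian input that we need.

The earlier results and proofs closest to this one are the following.
i) The secrecy capacity was found in~\cite{KW,OH,SLU}, the last for the
2-2-1 channel. It was rederived in~\cite{LS} by the channel enhancement
method of~\cite{WSS}, and put in closed form by an MMSE argument
in~\cite{BLPS}. ii) The region with $R_0=0$ was obtained
in~\cite{LLPS}. iii) Ly, Liu and Liang~\cite{LLL} obtained the region
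with $R_e=R_1$. They write the optimality conditions of a non-convex
program over Gaussian inputs, enhance the channel accordingly, apply the
extremal entropy inequality of~\cite{WLSSV}, and pass from invertible to
general gain matrices by a limit. iv) The proof in~\cite{EU} uses the
same four steps. It splits into four cases, and it also invokes the
secrecy capacity and the capacity region with degraded message sets.
v) Goldfeld and Permuter~\cite{GP} solved a model containing that
of~\cite{LLL} by the doubling method of Geng and Nair~\cite{GN}, which
involves the existence of maximizers over input distributions, the
factorization of concave envelopes, and a central limit argument.

The shortest route that we can assemble from these works is to
prove iii) and then apply the chain rule as in
(\ref{eq:sumY})--(\ref{eq:sumZ}) below. The present proof dispenses with
the program over Gaussian inputs, the weighted sums of rates, the
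extremal inequality, and the limit of channels. None of the results
i)--v) is used. We quote only the Csisz\'ar--K\"orner coding theorem, the
I-MMSE relation~\cite{GSV}, and the multiplier rule for convex programs.

Several ingredients are borrowed. The stronger of our two receivers
plays the part of the enhanced receiver of~\cite{WSS,LS}, and auxiliary
receivers are a general tool for converses~\cite{GoN}. Optimizing a
bound over a fictitious channel goes back to Sato~\cite{Sato} and is the
method of~\cite{KW,OH}. Input covariances appear as dual variables in
Yu's minimax duality~\cite{Yu}. For degraded channels, a Gaussian input
was matched to a given one through its Fisher information or MMSE
matrix, with an intermediate value argument, in~\cite{EU2,BPPS}. Our
contribution is the use of a weaker and a stronger receiver together,
optimized jointly for the given non-Gaussian input. This makes the
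matching possible without degradedness.

\section{Discrete Memoryless Wiretap Channels}

Consider a memoryless channel $p(y,z|x)$, where $Y$ is seen by the
legitimate user and $Z$ by the eavesdropper. A code of length $n$ maps
independent uniform messages $W_0,W_1$ of rates $R_0,R_1$ to an input
$X^n$, possibly at random. The pair $(W_0,W_1)$ is decoded from $Y^n$,
and $W_0$ is decoded from $Z^n$. A nonnegative triple $(R_0,R_1,R_e)$ is
achievable if some sequence of codes has vanishing error probabilities
and
\begin{align}
\liminf_{n\to\infty}\frac1n H(W_1|W_0,Z^n)\ge R_e .
\end{align}
The capacity-equivocation region is the closure of the set of achievable
triples. It is convex by time-sharing. Logarithms are natural
throughout.

\begin{theorem}[{\cite[Theorem~1]{CK}}]\label{thm:CK}
The capacity-equivocation region of a discrete memoryless wiretap
channel consists of the nonnegative triples with $R_e\le R_1$ and
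\begin{align}
R_e&\le I(V;Y|U)-I(V;Z|U),\label{eq:CK1}\\
R_0+R_1&\le I(V;Y|U)+\min\{I(U;Y),I(U;Z)\},\label{eq:CK2}\\
R_0&\le \min\{I(U;Y),I(U;Z)\}\label{eq:CK3}
\end{align}
for some Markov chain $U\to V\to X\to(Y,Z)$.
\end{theorem}

\section{Gaussian MIMO Wiretap Channel}

Let the input $\bX$ take values in $\mathbb{R}^t$, and let
\begin{align}
\bY=\bH_Y\bX+\bN_Y,\qquad \bZ=\bH_Z\bX+\bN_Z .
\end{align}
The real gain matrices $\bH_Y,\bH_Z$ may have any number of rows and any
rank. The noises are zero-mean Gaussian, independent of the input, with
covariances $\bSig_Y,\bSig_Z\succ\bO$. The input is constrained by
\begin{align}
\E[\bX\bX^\top]\preceq\bS,\label{eq:cov}
\end{align}
where $\bS\succeq\bO$ may be singular. Write $\mathcal{C}(\bS)$ for the
capacity-equivocation region. As in~\cite{EU,LLL}, we take as given the
standard extension of Theorem~\ref{thm:CK} to this channel:
$\mathcal{C}(\bS)$ is the closure of the region of
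Theorem~\ref{thm:CK}, taken over the chains that satisfy (\ref{eq:cov}).
The problem is to evaluate this region.

For $\bO\preceq\bK\preceq\bS$, put
\begin{align}
C_Y(\bK)&=\frac12\log\frac{|\bH_Y\bK\bH_Y^\top+\bSig_Y|}{|\bSig_Y|},
\qquad
C_Z(\bK)=\frac12\log\frac{|\bH_Z\bK\bH_Z^\top+\bSig_Z|}{|\bSig_Z|},\\
C_0(\bK)&=\min\{C_Y(\bS)-C_Y(\bK),\;C_Z(\bS)-C_Z(\bK)\}.
\end{align}

\begin{theorem}[{\cite[Theorem~3]{EU}}]\label{thm:main}
The region $\mathcal{C}(\bS)$ consists of the nonnegative triples with
$R_e\le R_1$ and
\begin{align}
R_e&\le C_Y(\bK)-C_Z(\bK),\label{eq:G1}\\
R_0+R_1&\le C_Y(\bK)+C_0(\bK),\label{eq:G2}\\
R_0&\le C_0(\bK)\label{eq:G3}
\end{align}
for some $\bK$ with $\bO\preceq\bK\preceq\bS$.
\end{theorem}
The necessary condition $R_e\le R_1$ is inherited from
Theorem~\ref{thm:CK}. It is left implicit in the statement in~\cite{EU}.

\subsection{Capacity Region under a Power Constraint}

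The region under the constraint $\E\|\bX\|^2\le P$ is the union of the
regions $\mathcal{C}(\bS)$ with $\tr\bS\le P$;
see~\cite[Lemma~1]{WSS}. This gives the corresponding result
of~\cite{EU}.

\begin{corollary}
Under the constraint $\E\|\bX\|^2\le P$, the capacity-equivocation
region consists of the nonnegative triples that satisfy $R_e\le R_1$ and
(\ref{eq:G1})--(\ref{eq:G3}) for some $\bO\preceq\bK\preceq\bS$ with
$\tr\bS\le P$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}

For achievability, let $U$ and $\bX-U$ be independent zero-mean Gaussian
vectors with covariances $\bS-\bK$ and $\bK$, and let $V=\bX$. Then
(\ref{eq:CK1})--(\ref{eq:CK3}) become (\ref{eq:G1})--(\ref{eq:G3}). The
converse rests on the following comparison, which is proved in
Sections~\ref{sec:prelim}--\ref{sec:finish}.

\begin{lemma}\label{lem:compare}
For every $(U,\bX)$ that is independent of the noises and satisfies
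(\ref{eq:cov}), there is a matrix $\bO\preceq\bK\preceq\bS$ such that
\begin{align}
C_Y(\bK)\le I(\bX;\bY|U),\qquad C_Z(\bK)\le I(\bX;\bZ|U),
\label{eq:cmp1}
\end{align}
and, for every $V$ with $(U,V)\to\bX\to(\bY,\bZ)$,
\begin{align}
I(V;\bY|U)-I(V;\bZ|U)\le C_Y(\bK)-C_Z(\bK).\label{eq:cmp2}
\end{align}
\end{lemma}

Take a triple satisfying (\ref{eq:CK1})--(\ref{eq:CK3}), and let $\bK$
be given by the lemma. Then (\ref{eq:G1}) follows from (\ref{eq:cmp2}).
Since Gaussian vectors maximize entropy, $I(\bX;\bY)\le C_Y(\bS)$ and
$I(\bX;\bZ)\le C_Z(\bS)$. By (\ref{eq:cmp1}),
\begin{align}
I(U;\bY)=I(\bX;\bY)-I(\bX;\bY|U)\le C_Y(\bS)-C_Y(\bK),
\end{align}
and likewise for $\bZ$. This proves (\ref{eq:G3}). The chain rule and
(\ref{eq:cmp2}) give
\begin{align}
I(V;\bY|U)+I(U;\bY)&=I(U,V;\bY)\le C_Y(\bS),\label{eq:sumY}\\
I(V;\bY|U)+I(U;\bZ)&=I(V;\bY|U)-I(V;\bZ|U)+I(U,V;\bZ)\nonumber\\
&\le C_Y(\bK)-C_Z(\bK)+C_Z(\bS).\label{eq:sumZ}
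\end{align}
The smaller of the two upper bounds is $C_Y(\bK)+C_0(\bK)$, which proves
(\ref{eq:G2}). The region in Theorem~\ref{thm:main} is closed, because
$\bK$ ranges over a compact set. Hence the theorem follows from
Lemma~\ref{lem:compare}.

\subsection{Gaussian Receivers and Their MMSE Matrices}
\label{sec:prelim}

We may assume that $\bS=\bI$. Indeed, (\ref{eq:cov}) allows us to write
$\bX=\bS^{1/2}\bX'$ with $\E[\bX'\bX'^\top]\preceq\bI$, also when $\bS$
is singular. We absorb $\bS^{1/2}$ into the gain matrices. A matrix
$\bK'$ that works for $\bX'$ then gives $\bK=\bS^{1/2}\bK'\bS^{1/2}$ for
$\bX$.

An observation $\bH\bX+\bN$ with noise covariance $\bSig$ has the
sufficient statistic $\bH^\top\bSig^{-1}(\bH\bX+\bN)$. The law of this
statistic given $\bX$ depends only on $\bQ=\bH^\top\bSig^{-1}\bH$. The
observation is therefore equivalent to
\begin{align}
\bY_{\bQ}=\bQ^{1/2}\bX+\bN,
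\end{align}
where $\bN$ is now standard Gaussian and independent of $(U,V,\bX)$. We
call this receiver $\bQ$. The legitimate user and the eavesdropper are
the receivers
\begin{align}
\bA=\bH_Y^\top\bSig_Y^{-1}\bH_Y,\qquad
\bB=\bH_Z^\top\bSig_Z^{-1}\bH_Z .
\end{align}
Two receivers $\bQ,\bP$ with independent noises are together equivalent
to the receiver $\bQ+\bP$. In particular, $I(V;\bY_{\bQ}|U)$ and
$I(\bX;\bY_{\bQ}|U,V)$ are nondecreasing in $\bQ$.

Fix $(U,\bX)$. For $\bQ,\bK\succeq\bO$, define
\begin{align}
f(\bQ)=I(\bX;\bY_{\bQ}|U),\qquad
g_{\bK}(\bQ)=\tfrac12\log|\bI+\bK\bQ| ,
\end{align}
so that $C_Y(\bK)=g_{\bK}(\bA)$ and $C_Z(\bK)=g_{\bK}(\bB)$. Let
$\bD(\bQ)$ be the covariance matrix of the estimation error
$\bX-\E[\bX|U,\bY_{\bQ}]$. We use three standard facts.

\begin{lemma}\label{lem:mmse}
Let $\bQ,\bP\succeq\bO$.
\begin{itemize}
\item[(a)] As $\bQ'\to\bQ$ with $\bQ'\succeq\bO$,
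\[
f(\bQ')-f(\bQ)=\tfrac12\tr\big(\bD(\bQ)(\bQ'-\bQ)\big)
+o(\|\bQ'-\bQ\|).
\]
\item[(b)] $f(\bQ+\bP)-f(\bQ)\le\frac12\log|\bI+\bD(\bQ)\bP|
\le g_{\bI}(\bQ+\bP)-g_{\bI}(\bQ)$.
\item[(c)] $\bQ^{1/2}\bD(\bQ)\bQ^{1/2}\prec\bI$, and
$-f(\bQ)\le\frac12\log|\bI-\bD(\bQ)\bQ|$.
\end{itemize}
\end{lemma}
Part (a) is the matrix I-MMSE relation~\cite{PV,RPD}, part (b) is a
maximum entropy bound, and part (c) is Stam's
inequality~\cite{Stam,DCT} written in terms of the MMSE.
Appendix~\ref{app:mmse} derives all three in the form stated here.

\subsection{Two Auxiliary Receivers}\label{sec:aux}

Consider receivers $\bM,\bC$ with
\begin{align}
\bO\preceq\bM\preceq\bA,\qquad \bM\preceq\bC,\qquad \bB\preceq\bC .
\label{eq:feas}
\end{align}
For a given $V$, write
$v(\bQ)=I(V;\bY_{\bQ}|U)=f(\bQ)-I(\bX;\bY_{\bQ}|U,V)$. Both $v$ and
$f-v$ are nondecreasing. Hence
\begin{align}
v(\bA)-v(\bB)
&\le [v(\bA)-v(\bM)]+[v(\bC)-v(\bB)]\label{eq:z1}\\
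&\le [f(\bA)-f(\bM)]+[f(\bC)-f(\bB)]\label{eq:z2}\\
&\le [f(\bA)-f(\bM)]+[g_{\bI}(\bC)-g_{\bI}(\bB)]=:\delta,
\label{eq:delta}
\end{align}
where (\ref{eq:z1}) uses $\bM\preceq\bC$, (\ref{eq:z2}) uses
$\bM\preceq\bA$ and $\bB\preceq\bC$, and (\ref{eq:delta}) is
Lemma~\ref{lem:mmse}(b). The number $\delta$ does not depend on $V$.
Taking $V$ constant, and then $V=\bX$, shows that
\begin{align}
\delta\ge0,\qquad \delta\ge f(\bA)-f(\bB).\label{eq:deltalow}
\end{align}

We now choose $(\bM,\bC)$ to make $\delta$ as small as possible. The
next lemma records the first-order conditions, with $\bLam$ the
multiplier of the constraint $\bM\preceq\bC$. It is proved in
Appendix~\ref{app:kkt}.

\begin{lemma}\label{lem:kkt}
The function $g_{\bI}(\bC)-f(\bM)$ has a minimizer $(\bM,\bC)$ subject
to (\ref{eq:feas}). Put $\bD=\bD(\bM)$, $\bGam=(\bI+\bC)^{-1}$ and
$\bP=\bA-\bM$. There is a matrix $\bO\preceq\bLam\preceq\bGam$ such that
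\begin{align}
\bLam\bC&=\bLam\bM, &
\bLam(\bB-\bC)&=\bGam(\bB-\bC),\label{eq:slack}\\
\bP^{1/2}\bD\bP^{1/2}&\preceq\bP^{1/2}\bLam\bP^{1/2}, &
\bM^{1/2}\bD\bM^{1/2}&\succeq\bM^{1/2}\bLam\bM^{1/2}.\label{eq:sign}
\end{align}
\end{lemma}

\subsection{From the Multiplier to the Gaussian Input}
\label{sec:finish}

We take the Gaussian input whose MMSE matrix at the receiver $\bC$ is
$\bLam$. If $\bLam$ is invertible, its covariance is
$\bK_0=(\bLam^{-1}-\bC)^{-1}$. The following lemma, proved in
Appendix~\ref{app:cov}, covers singular $\bLam$ as well.

\begin{lemma}\label{lem:cov}
If $\bC\succeq\bO$ and $\bO\preceq\bLam\preceq(\bI+\bC)^{-1}$, there is
a matrix $\bO\preceq\bK_0\preceq\bI$ such that, for all $\bQ\succeq\bO$,
\begin{align}
g_{\bK_0}(\bQ)-g_{\bK_0}(\bC)=\tfrac12\log|\bI+\bLam(\bQ-\bC)|.
\label{eq:det}
\end{align}
\end{lemma}

Write $g=g_{\bK_0}$. We evaluate (\ref{eq:det}) at the four receivers
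$\bM,\bB,\bA,\bO$. For the first two, (\ref{eq:slack}) gives
\begin{align}
g(\bM)=g(\bC),\qquad
g(\bB)-g(\bC)=\tfrac12\log|\bI+\bGam(\bB-\bC)|
=g_{\bI}(\bB)-g_{\bI}(\bC).
\end{align}
Thus $\bC$ can be replaced by $\bM$ on both sides of (\ref{eq:det}), and
\begin{align}
\delta=f(\bA)-f(\bM)+g(\bM)-g(\bB).\label{eq:delta2}
\end{align}
For the other two, parts (b) and (c) of Lemma~\ref{lem:mmse}, followed
by (\ref{eq:sign}), give
\begin{align}
f(\bA)-f(\bM)&\le\tfrac12\log|\bI+\bD\bP|
\le\tfrac12\log|\bI+\bLam\bP|=g(\bA)-g(\bM),\label{eq:up}\\
-f(\bM)&\le\tfrac12\log|\bI-\bD\bM|
\le\tfrac12\log|\bI-\bLam\bM|=-g(\bM).\label{eq:down}
\end{align}
The middle inequalities use
$|\bI+\bD\bP|=|\bI+\bP^{1/2}\bD\bP^{1/2}|$, the analogous identities for
the other three determinants, and the monotonicity of the determinant on
positive definite matrices. Inserting (\ref{eq:up}) and (\ref{eq:down})
into (\ref{eq:delta2}), one at a time, yields
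\begin{align}
\delta\le g(\bA)-g(\bB),\qquad g(\bB)\le f(\bA)-\delta .
\label{eq:two}
\end{align}

Finally, we scale $\bK_0$ down. The function
$\theta\mapsto g_{\theta\bK_0}(\bA)-g_{\theta\bK_0}(\bB)$ is continuous,
vanishes at $\theta=0$, and is at least $\delta\ge0$ at $\theta=1$. So
there is $\bK=\theta\bK_0$, with $0\le\theta\le1$, for which
\begin{align}
g_{\bK}(\bA)-g_{\bK}(\bB)=\delta .
\end{align}
With (\ref{eq:delta}), this is (\ref{eq:cmp2}). Since
$g_{\bK}(\bB)\le g(\bB)$, (\ref{eq:two}) and (\ref{eq:deltalow}) give
\begin{align}
g_{\bK}(\bB)\le f(\bA)-\delta\le f(\bB),\qquad
g_{\bK}(\bA)=g_{\bK}(\bB)+\delta\le f(\bA),
\end{align}
which is (\ref{eq:cmp1}). This proves Lemma~\ref{lem:compare}, and with
it Theorem~\ref{thm:main}.

\section{Conclusions}

We have evaluated the Csisz\'ar--K\"orner region of the Gaussian MIMO
wiretap channel by replacing each admissible pair $(U,\bX)$ with a
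single Gaussian pair, and so recovered the theorem of~\cite{EU}. The
Gaussian covariance comes from the multiplier of one optimization over
two auxiliary receivers. Because the replacement is made for each input
separately, the boundary of the region never has to be located. Because
no gain matrix is inverted, singular and rectangular channels need no
separate treatment.

\appendix

\section{Proof of Lemma~\ref{lem:mmse}}\label{app:mmse}

The I-MMSE relation~\cite[Theorem~2]{GSV} states that, if
$\E\|\bX\|^2<\infty$ and $\bN$ is standard Gaussian and independent of
$\bX$, then
\begin{align}
\frac{d}{ds}I(\bX;\sqrt{s}\,\bH\bX+\bN)
=\tfrac12\E\big\|\bH\bX-\bH\,\E[\bX|\sqrt{s}\,\bH\bX+\bN]\big\|^2 .
\end{align}
Apply it with $\bH=\bP^{1/2}$ to the conditional law of $\bX$ given
$(U,\bY_{\bQ})$. Integrating over $s$ and averaging gives
\begin{align}
f(\bQ+\bP)-f(\bQ)=\frac12\int_0^1\tr\big(\bP\,\bD(\bQ+s\bP)\big)\,ds .
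\label{eq:int}
\end{align}
We also need two bounds from linear estimation:
\begin{align}
\bD(\bQ)\preceq(\bI+\bQ)^{-1},\qquad
\bD(\bQ+\bP)\preceq\bD(\bQ)\big(\bI+\bP\bD(\bQ)\big)^{-1}.
\label{eq:lin}
\end{align}
For the first, the estimate $(\bI+\bQ)^{-1}\bQ^{1/2}\bY_{\bQ}$ has error
$(\bI+\bQ)^{-1}(\bX-\bQ^{1/2}\bN)$, whose second moment matrix is at
most $(\bI+\bQ)^{-1}$. For the second, let
$\mathbf{e}=\bX-\E[\bX|U,\bY_{\bQ}]$. An observer who knows
$(U,\bY_{\bQ})$ and $\bP^{1/2}\bX+\bN'$, with fresh noise $\bN'$, can
form $\bP^{1/2}\mathbf{e}+\bN'$. The right side is the error covariance
of the best linear estimate of $\mathbf{e}$ from this vector.

\medskip\noindent\emph{Part (a).}
First, $\bD$ is continuous on the positive semi-definite cone. For a
vector $\bw$, put $\xi=\bw^\top\bX$, so that
\[
\bw^\top\bD(\bQ)\bw=\inf_\varphi\E\big(\xi-\varphi(U,\bY_{\bQ})\big)^2 .
\]
Replacing $\xi$ by its truncation $\xi_r$ to $[-r,r]$ changes the square
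root of this infimum by at most $(\E(\xi-\xi_r)^2)^{1/2}$. This tends to
zero as $r\to\infty$, uniformly in $\bQ$. For $\xi_r$ we may require
$|\varphi|\le r$. The infimum is then continuous in $\bQ$, because the
law of $(U,\bX,\bY_{\bQ})$ is continuous in total variation. Hence $\bD$
is continuous.

Now let $\epsilon$ be the operator norm of $\bQ'-\bQ$, and let
$\bQ''=\bQ+\epsilon\bI$, which dominates both $\bQ$ and $\bQ'$. By
(\ref{eq:int}) and continuity,
\begin{align*}
f(\bQ'')-f(\bQ)&=\tfrac12\tr\big(\bD(\bQ)(\bQ''-\bQ)\big)+o(\epsilon),\\
f(\bQ'')-f(\bQ')&=\tfrac12\tr\big(\bD(\bQ)(\bQ''-\bQ')\big)+o(\epsilon).
\end{align*}
Subtracting proves (a).

\medskip\noindent\emph{Part (b).}
By the second bound in (\ref{eq:lin}), the integrand in (\ref{eq:int})
is at most $\frac{d}{ds}\log|\bI+s\bP\bD(\bQ)|$. This gives the first
inequality. The first bound in (\ref{eq:lin}) gives the second.

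\medskip\noindent\emph{Part (c).}
For $0\le s\le1$, let $\bR(s)=\bQ^{1/2}\bD(s\bQ)\bQ^{1/2}$, with
eigenvalues $r_1(s)\ge\dots\ge r_t(s)\ge0$. The second bound in
(\ref{eq:lin}), applied to $s\bQ$ and $(1-s)\bQ$, gives
$\bR(1)\preceq\bR(s)(\bI+(1-s)\bR(s))^{-1}$. Ordered eigenvalues respect
the order $\preceq$, so
\[
r_i(1)\le\frac{r_i(s)}{1+(1-s)r_i(s)} .
\]
Taking $s=0$ shows that $r_i(1)<1$. Solving for $r_i(s)$ and using
(\ref{eq:int}), we obtain
\begin{align*}
f(\bQ)=\frac12\sum_i\int_0^1r_i(s)\,ds
\ge\frac12\sum_i\int_0^1\frac{r_i(1)\,ds}{1-(1-s)r_i(1)}
=-\frac12\log|\bI-\bR(1)| .
\end{align*}

\section{Proof of Lemma~\ref{lem:kkt}}\label{app:kkt}

The set (\ref{eq:feas}) is nonempty, closed and convex. The objective is
continuous, $\bM$ is bounded, and $g_{\bI}(\bC)\to\infty$ as
$\|\bC\|\to\infty$. So a minimizer $(\bM,\bC)$ exists. By
Lemma~\ref{lem:mmse}(a), differentiating along segments that start at
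$(\bM,\bC)$ shows that it also minimizes the linear function
$\tr(\bGam\bC')-\tr(\bD\bM')$ over the feasible pairs $(\bM',\bC')$.

The multiplier rule~\cite[Section~8.3]{Lue} states the following.
Suppose that a convex function is minimized over a convex set $\Omega$
subject to linear matrix inequalities, and that these hold strictly at
some point of $\Omega$. Then there are positive semi-definite
multipliers, complementary to the constraints at the minimizer, for
which the minimizer also minimizes the Lagrangian over $\Omega$.

Take $\Omega=\{(\bM',\bC'):\bO\preceq\bM'\preceq\bA,\ \bC'\text{
symmetric}\}$, with the inequalities $\bM'\preceq\bC'$ and
$\bB\preceq\bC'$. They hold strictly at $(\bO,\bB+\bI)$. We obtain
$\bLam,\bLam'\succeq\bO$ with $\bLam(\bC-\bM)=\bLam'(\bC-\bB)=\bO$ such
that $(\bM,\bC)$ minimizes
\begin{align}
\tr\big((\bGam-\bLam-\bLam')\bC'\big)-\tr\big((\bD-\bLam)\bM'\big)
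\end{align}
over $\Omega$. As $\bC'$ is unconstrained, $\bLam'=\bGam-\bLam$. This
gives $\bLam\preceq\bGam$ and (\ref{eq:slack}). Moreover, $\bM$
maximizes $\tr((\bD-\bLam)\bM')$ over $\bO\preceq\bM'\preceq\bA$. For
every unit vector $\bw$, this interval contains
\[
\bM+\bP^{1/2}\bw\bw^\top\bP^{1/2}\qquad\text{and}\qquad
\bM-\bM^{1/2}\bw\bw^\top\bM^{1/2}.
\]
Comparing these two matrices with $\bM$ gives the two inequalities in
(\ref{eq:sign}).

\section{Proof of Lemma~\ref{lem:cov}}\label{app:cov}

Let $\bT=\bI-\bLam^{1/2}\bC\bLam^{1/2}$. The hypothesis implies
$\bLam^{1/2}(\bI+\bC)\bLam^{1/2}\preceq\bI$, that is,
$\bT\succeq\bLam$. If $\bT\bw=\bO$, then $\bLam^{1/2}\bw=\bO$, and so
$\bw=\bT\bw=\bO$. Thus $\bT\succ\bO$. Put
\begin{align}
\bK_0=\bLam^{1/2}\bT^{-1}\bLam^{1/2}.
\end{align}
From $\bLam\preceq\bT$ we get $\|\bT^{-1/2}\bLam^{1/2}\|\le1$, and hence
$\bO\preceq\bK_0\preceq\bI$. For $\bQ\succeq\bO$,
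\begin{align}
|\bI+\bK_0\bQ|=\frac{|\bT+\bLam^{1/2}\bQ\bLam^{1/2}|}{|\bT|}
=\frac{|\bI+\bLam(\bQ-\bC)|}{|\bT|}.
\end{align}
Dividing by the same identity at $\bQ=\bC$ gives (\ref{eq:det}).

\end{document}
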